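# Condition numbers of nonarchimedean semidefinite programs without genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Gaubert, Katz, and Skomra measured the conditioning of generic nonarchimedean semidefinite programs by the mean payoff of a stochastic game, and related it to the inner radius of the tropicalized feasible set in Hilbert's projective metric. This radius still makes sense when leading terms are allowed to cancel. We ask whether cancellations can make a program worse conditioned than a game of the same size. For spectrahedral cones they cannot. With $n$ arbitrary matrices of size $m$, the radius is still the mean payoff of a game in which nature tosses fair coins. For integer exponents, a finite condition number is at most $N2^N$, where $N=\min(m,n)$, and this is sharp up to a factor $3$. For projections of spectrahedral cones, cancellations do make things worse: the condition number can be $2^{\Omega(m^{4/3})}$. In particular, there are real semidefinite programs of size $m$, with data affine in a parameter $t$, whose optimal value is $t^{1/q}$ with $q=2^{\Omega(m^{4/3})}$.

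*Keywords:* semidefinite programming, condition numbers, stochastic games, tropical geometry.

## 1. Introduction

### 1.1. Motivation

A semidefinite program whose data are series in a large parameter $t$ can be viewed as a single program over a nonarchimedean field. Taking leading exponents sends its feasible set to a tropical spectrahedron. If the leading exponents of the data are generic, this set is described by a stochastic mean payoff game [AGS18, AGS20].

This correspondence led Allamigeon, Gaubert, Katz, and Skomra [AGKS18] to a condition number, the inverse of the mean payoff. They observed that, for diagonal free games, a positive mean payoff is the radius of the largest Hilbert ball in the tropical spectrahedron. They also bounded the condition number by an exponential in the number of states.

Their game is read off the leading terms of the matrix entries, so it can lose all information after a change of basis. Structured programs, such as those involving Gram or moment matrices, repeat their entries and are far from generic. The radius, on the other hand, depends only on the feasible set. This suggests the following question.

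*Is the inner radius of a nongeneric program still governed by a game, or can cancellations make a program worse conditioned than any game of comparable size?*

### 1.2. Main results

The answer depends on whether auxiliary variables are allowed.

We first consider the cone defined by $n$ symmetric matrices of size $m$, with no assumption on signs or valuations. We construct an explicit game, with fair coins as its only source of randomness, that describes the interior of the tropicalized cone (Theorem 6). If all exponents in the data are integers, we deduce that the condition number is either infinite or at most
$$N2^N,\qquad N=\min(m,n)$$
(Theorem 10). Example 11 attains at least one third of this bound.

We then consider coordinate projections of such cones. For generic Metzler data, a projection on two coordinates has a condition number that is infinite or $2^{O(m)}$ (Remark 14). Without genericity, it can be finite and at least
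$$2^{m^{4/3}/12}$$
for every large $m$ (Corollary 13). This follows from a statement that also holds over the reals: a single matrix inequality of size $m$ can extract a root of order $2^{\Omega(m^{4/3})}$ from one of its coefficients (Theorem 12). The construction uses each root as a coefficient for the extraction of the next one, and reuses the same rows of the matrix many times.

### 1.3. Related works

Yu [Yu15] showed that minors of order two describe the tropicalization of the positive semidefinite cone. This was extended to generic spectrahedra in [AGS20], where nongeneric tropical spectrahedra are shown to be closed and semilinear. Our Proposition 5 uses the same diagonal dominance argument, in bases chosen to remove the obstructions to it. The tropicalizations of projected spectrahedra are characterized in [AGS19].

Inner radii of tropical polyhedra were studied in [Ser07, AGQS23]. The bounds on denominators of mean payoffs in [AGKS18, AGKS22] concern games, and so they apply to semidefinite programs only under genericity. We follow Skomra [Sko21] in deriving such bounds from the Markov chain tree theorem.

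The standard source of extreme exponents in semidefinite programming is repeated squaring, as in Khachiyan's example. It produces denominators $2^{\Theta(m)}$; see [BM22] for the central path and [BLS24] for an application to games. Sturm's error bound [Stu00], which concerns perturbations of a fixed inequality, has a Hölder exponent of at least $2^{1-m}$. Optimal values can have a much larger algebraic degree [NRS10], but a large degree does not force large denominators in a Puiseux expansion. We know of no earlier parametric semidefinite program with denominators beyond $2^{O(m)}$.

Section 5 draws on three known ideas. Kernels are forced by facial reduction [BW81]. A rational matrix inequality can have only irrational nonzero solutions, as in [Sch16]. Semidefinite programs can simulate arithmetic circuits [TV08], although our multiplications work differently.

### 1.4. Organization of the paper

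Section 2 defines the condition number and recalls the facts on games that we need. Section 3 constructs the game of an arbitrary pencil, and Section 4 derives the bound on its condition number. Section 5, which treats projections, can be read independently of Sections 3 and 4, except for Remark 14.

## 2. The inner radius as a condition number

### 2.1. Nonarchimedean spectrahedra

We write $[n]=\{1,\dots,n\}$. As in [AGKS18], $\mathbb K$ is the real closed field of convergent generalized Puiseux series in a large parameter $t$, with real exponents and coefficients. The valuation $\operatorname{val}x$ is the leading exponent of $x$, and $\operatorname{val}0=-\infty$.

A *pencil* is a map $Q(x)=x_1Q_1+\dots+x_nQ_n$, where the $Q_i$ are symmetric $m\times m$ matrices over $\mathbb K$. We identify a symmetric matrix $X$ with the form $X(y,z)=y^\top Xz$, and we set
$$\mathcal C(Q)=\{x\in\mathbb K_{\ge0}^n: Q(x)\succeq0\},\qquad \mathcal S(Q)=\operatorname{val}(\mathcal C(Q))\cap\mathbb R^n .$$
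The pencil is *integral* if its entries lie in the subfield of series whose exponents are all integers. This subfield contains $\mathbb R(t)$. We constrain all the exponents, and not only the leading ones, because cancellations can expose any of them.

### 2.2. Hilbert balls

Let $\|u\|_{\mathrm H}=\max_iu_i-\min_iu_i$ and $B_H(z,r)=\{u\in\mathbb R^n:\|u-z\|_{\mathrm H}\le r\}$.

**Definition 1.** The *inner radius* $\operatorname{rad}\mathcal S$ of a set $\mathcal S\subset\mathbb R^n$ is the supremum of the radii of the Hilbert balls contained in $\mathcal S$, or $0$ if there is none. The *condition number* of a convex cone $\mathcal C\subset\mathbb K^n_{\ge0}$ is
$$\operatorname{cond}\mathcal C=1/\operatorname{rad}(\operatorname{val}(\mathcal C)\cap\mathbb R^n).$$
We write $\operatorname{rad}Q$ for $\operatorname{rad}\mathcal S(Q)$.

For a generic Metzler pencil with a diagonal free game and a positive radius, this is the number $\operatorname{cond}_{\mathbb R}$ of [AGKS18]. The inner radius of a set depends only on its interior, because $B_H(z,r')$ lies in the interior of $B_H(z,r)$ when $r'<r$.

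A *tropical cone* is a subset of $\mathbb R^n$ that is stable under entrywise maximum and under addition of constants. The set $\mathcal S(Q)$ is a tropical cone, since nonnegative series add without cancellation. We denote by $\delta_i$ the $i$th unit vector.

**Lemma 1.** *A tropical cone contains $B_H(z,r)$ if and only if it contains $z+r\delta_i$ for all $i$.*

*Proof.* These points lie in the ball. Every $u$ in the ball is the maximum over $i$ of the vectors $(u_i-z_i-r)+(z+r\delta_i)$. ∎

### 2.3. Fair coin games

A *fair coin operator* is a map $F$ defined on $\mathbb R^n$ by
$$F_i(u)=\min_{A\in\mathcal A_i}\ \max_{(j,l,c)\in A}\ \frac{u_j+u_l+c}{2}. \tag{1}$$
Here $\mathcal A_i$ is a finite family of finite sets of triples $(j,l,c)$, with $j,l\in[n]\setminus\{i\}$ and $c\in\mathbb R$. We allow $j=l$, and we use $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. The operator is *proper* if no $\mathcal A_i$ and no $A$ is empty. Put
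$$\mathcal S(F)=\{u\in\mathbb R^n:u\le F(u)\},\qquad \underline{\mathrm{cw}}(F)=\sup\{\mu:\exists z\in\mathbb R^n,\ F(z)\ge\mu+z\}.$$

A proper operator is the Shapley operator of the following game. In state $i$, Min selects $A\in\mathcal A_i$. Max selects $(j,l,c)\in A$ and receives $c/2$. A fair coin then sends the play to $j$ or to $l$.

**Theorem 2** ([LL69]; [AGG12, Lemma 2.8 and Remark 2.10]). *In the mean payoff game of a proper operator $F$, both players have positional strategies that are optimal for all initial states. The smallest value of a state is $\underline{\mathrm{cw}}(F)$.*

The first part of the next lemma was announced in [AGKS18]. We include a proof.

**Lemma 3.** *For a fair coin operator, $\operatorname{rad}\mathcal S(F)=\max(0,\underline{\mathrm{cw}}(F))$. If this number is positive and finite, it is the smallest value of a proper game obtained from $F$ by deleting states and moves of Min.*

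*Proof.* The set $\mathcal S(F)$ is a tropical cone. If it contains $B_H(z,r)$, then $z_i+r\le F_i(z+r\delta_i)=F_i(z)$ for all $i$. Conversely, if $F(z)\ge r+z$ with $r\ge0$, then $F(z+r\delta_i)\ge F(z)\ge z+r\delta_i$, and Lemma 1 applies.

Suppose that the radius is positive and finite. No set $A$ is empty, since $\mathcal S(F)\neq\emptyset$. If $\mathcal A_i$ is empty, delete the state $i$ and every set $A$ in which $i$ occurs. This preserves $\underline{\mathrm{cw}}$, because $z_i$ can be taken arbitrarily large. Repeat this step as long as possible. Some states remain, since $\underline{\mathrm{cw}}$ is finite, and Theorem 2 applies to the resulting game. ∎

## 3. The game of an arbitrary pencil

### 3.1. Mixed Gram–Schmidt bases

The matrices of a pencil can rarely be diagonalized simultaneously. Instead, we run the Gram–Schmidt process with a different matrix for each pivot.

**Lemma 4.** *With every word $\omega\in[n]^m$ one can associate a basis $f_1,\dots,f_m$ of $\mathbb K^m$ such that:*

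1. *$f_q$ depends only on $\omega_1,\dots,\omega_{q-1}$, and its entries lie in the field generated by the entries of the $Q_i$;*
2. *if $p<q$ and $Q_{\omega_p}(f_p,f_p)\ne0$, then $Q_{\omega_p}(f_p,f_q)=0$.*

*Proof.* Suppose that $f_1,\dots,f_{q-1}$ are constructed, and start from $f=\delta_q$. For $p=1,\dots,q-1$ in turn, if $Q_{\omega_p}(f_p,f_p)\neq0$, replace $f$ by
$$f-\frac{Q_{\omega_p}(f_p,f)}{Q_{\omega_p}(f_p,f_p)}\,f_p .$$
Step $p$ enforces the condition of index $p$. It preserves the conditions of index $p'<p$, since $f_p$ satisfies them. Let $f_q$ be the result. The family is triangular with unit diagonal, hence it is a basis. ∎

This gives at most $n^{m-1}$ bases. For any one of them, put
$$h_p(u)=\max\{u_j+\operatorname{val}Q_j(f_p,f_p): Q_j(f_p,f_p)>0\},$$
and consider the inequalities
$$u_i+\operatorname{val}Q_i(f_p,f_p)\le h_p(u)\qquad\text{whenever }Q_i(f_p,f_p)<0, \tag{2}$$
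$$2u_i+2\operatorname{val}Q_i(f_p,f_q)\le h_p(u)+h_q(u)\qquad\text{whenever }p<q\text{ and }Q_i(f_p,f_q)\ne0. \tag{3}$$
Let $\mathcal T$ be the closed set of points $u\in\mathbb R^n$ that satisfy (2) and (3) in all these bases.

Let $\Delta$ be the finite set of numbers $\alpha+\alpha'-2\alpha''$, where $\alpha,\alpha',\alpha''$ are valuations of nonzero entries $Q_i(f_p,f_q)$ in these bases. We call a point $u$ *generic* if $2u_i-u_j-u_l\notin\Delta$ whenever $i,j,l$ are not all equal. Nothing is assumed about the pencil.

**Proposition 5.** *Let $u\in\mathbb R^n$ be generic. If $u\in\mathcal S(Q)$, then $u\in\mathcal T$. If $u\in\mathcal T$, then every $x\in\mathbb K^n_{>0}$ of valuation $u$ belongs to $\mathcal C(Q)$.*

*Proof.* Let $x>0$ have valuation $u$, and let $X=Q(x)$. Taking $j=l$ in the definition of genericity, we see that the nonzero terms of each sum
$$X(f_p,f_q)=\sum_i x_iQ_i(f_p,f_q)$$
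have distinct valuations. So there is no cancellation in these sums.

Suppose that $X\succeq0$. Either all the terms of $X(f_p,f_p)$ vanish, or the dominant one is positive. This gives (2), and also $\operatorname{val}X(f_p,f_p)=h_p(u)$. Then (3) follows from $X(f_p,f_q)^2\le X(f_p,f_p)X(f_q,f_q)$.

Now suppose that $u\in\mathcal T$. Choose a word one letter at a time, taking for $\omega_p$ an index $j$ that maximizes $u_j+\operatorname{val}Q_j(f_p,f_p)$. This is possible because $f_p$ depends only on the earlier letters.

If this maximum is $-\infty$, then $h_p(u)=-\infty$. By (3), row $p$ of every $Q_i$ vanishes in this basis, and we discard it. For every other $p$, inequality (2) and the absence of ties show that $Q_{\omega_p}(f_p,f_p)>0$. Hence $X(f_p,f_p)$ is positive, with valuation
$$h_p(u)=u_{\omega_p}+\operatorname{val}Q_{\omega_p}(f_p,f_p).$$

An equality in (3) would give $2u_i-u_{\omega_p}-u_{\omega_q}\in\Delta$, and so $i=\omega_p=\omega_q$. But then $Q_i(f_p,f_q)=0$ by Lemma 4. Therefore all the inequalities (3) are strict in this basis. After scaling its diagonal to $1$, the remaining matrix has off-diagonal entries of negative valuation. It is diagonally dominant, so $X\succeq0$. ∎

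### 3.2. The inner radius is a mean payoff

**Theorem 6.** *For every pencil $Q$, there is a fair coin operator $F$ such that $\mathcal S(F)=\mathcal T$ and*
$$\operatorname{int}\mathcal S(Q)=\operatorname{int}\mathcal S(F).$$
*Each family $\mathcal A_i$ has at most $m^2n^{m-1}$ elements. If $Q$ is integral, all the constants $c$ are integers. If $0<\operatorname{rad}Q<\infty$, then $\operatorname{rad}Q$ is the smallest value of a proper fair coin game with at most $n$ states.*

*Proof.* Generic points are dense and $\mathcal T$ is closed, so Proposition 5 gives $\operatorname{int}\mathcal S(Q)\subset\mathcal T$.

Conversely, let $u\in\operatorname{int}\mathcal T$. The finitely many hyperplanes of nongeneric points are invariant under addition of constants. Hence, for each $i$, we can find a generic $u^{(i)}\in\mathcal T$ with $u^{(i)}\le u$ and $u^{(i)}_i=u_i$. These points lie in $\mathcal S(Q)$, and so does their maximum $u$. Thus $\mathcal S(Q)$ and $\mathcal T$ have the same interior.

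Each inequality (2) or (3) is a disjunction of conditions $2u_i\le u_j+u_l+c$ with the same index $i$. The constants $c$ are integers if $Q$ is integral, by Lemma 4. We remove the occurrences of $i$ from the right-hand sides as follows.

- If $j=i\ne l$, the condition is equivalent to $2u_i\le u_l+u_l+2c$. The case $l=i\neq j$ is symmetric.
- If $j=l=i$, the condition does not depend on $u$. We drop it if it is false, and we drop the whole disjunction if it is true.

Each remaining disjunction gives one set $A\in\mathcal A_i$, and $\mathcal S(F)=\mathcal T$. The last assertion follows from Lemma 3. ∎

For fixed $m$, the order $n^{m-1}$ cannot be reduced.

**Example 7.** Take $y_1,\dots,y_n\in\mathbb R^m$, with $n\ge m$ and any $m$ of them independent, and let
$$Q(x)=\sum_{j=1}^nx_jy_jy_j^\top-x_0I.$$
If $u_j>u_0$ for at least $m$ indices $j\geq1$, then $u\in\mathcal S(Q)$. If $u_j\ge u_0$ for fewer than $m$ such indices, a real vector orthogonal to the corresponding $y_j$ shows that $u\notin\mathcal S(Q)$.

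For $J\subset[n]$ of size $m-1$, let $z^J$ have coordinate $0$ at index $0$, coordinates $2$ on $J$, and coordinates $-1$ elsewhere. Points near $z^J$ are outside $\mathcal S(Q)$, whereas the midpoint of two distinct points $z^J$ is interior to it. The points violating a given move of Min form a convex set. So any fair coin operator describing this interior has at least $\binom n{m-1}$ moves of Min.

## 4. Bounding the condition number of a spectrahedral cone

### 4.1. Reducing the number of variables

The number of variables can be much larger than $m$. We show that $m$ of them already determine the radius. For $r>0$, we call $x\in\mathbb K^n_{>0}$ an *$r$-center* of $Q$ if
$$Q(x)+t^rx_iQ_i\succeq0\qquad\text{for all }i .$$

**Lemma 8.** *The radius $\operatorname{rad}Q$ is the supremum of the $r>0$ for which an $r$-center exists, or $0$ if there is none. If the $Q_i$ have no common kernel, then $Q(x)\succ0$ for every $r$-center $x$.*

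*Proof.* If $x$ is an $r$-center of valuation $z$, then $z+r\delta_i\in\mathcal S(Q)$ for all $i$, and Lemma 1 applies. Conversely, let $0<r<\operatorname{rad}Q$. By Theorem 6, there is a $z$ such that all the points $z+r\delta_i$ are interior to $\mathcal T$. After a small perturbation of $z$, they are also generic. By Proposition 5, $(t^{z_i})_i$ is an $r$-center.

For the second assertion, the $n$ positive semidefinite matrices $Q(x)+t^rx_iQ_i$ add up to $(n+t^r)Q(x)$. So $Q(x)\succeq0$. A vector in its kernel lies in the kernel of each summand, hence in that of each $Q_i$. ∎

For $J\subset[n]$, let $Q_J$ be the pencil formed by the matrices $Q_j$ with $j\in J$.

**Proposition 9.** *If $0<\operatorname{rad}Q<\infty$, then $\operatorname{rad}Q=\operatorname{rad}Q_J$ for some $J$ with $|J|\le m$.*

*Proof.* Restricting the forms to a complement of their common kernel changes none of the cones, so we assume that this kernel is zero. Call $J$ *spanning* if the matrices $Q_j$, $j\in J$, have no common kernel. We show that $\operatorname{rad}Q$ is the maximum of $\operatorname{rad}Q_J$ over the spanning sets of size at most $m$. Throughout, $0<r'<r$.

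Let $x$ be an $r$-center of $Q$, and put $X_i=x_iQ_i$. By Lemma 8, we can choose a basis in which $\sum_iX_i=I$. Then
$$-t^{-r}I\preceq X_i\preceq(1+nt^{-r})I .$$
So the entries of $X_i$ have nonpositive valuation, and their constant terms form a real matrix $\bar X_i\succeq0$. These matrices add up to $I$. Choosing them greedily, we find $J$ of size at most $m$ such that $\sum_{j\in J}\bar X_j\succ0$.

Thus $X_J:=\sum_{j\in J}X_j\succeq\varepsilon I$ for a real $\varepsilon>0$. In particular $J$ is spanning, and
$$X_J+t^{r'}X_j\succeq(\varepsilon-t^{r'-r})I\succeq0\qquad(j\in J).$$
Hence $Q_J$ has an $r'$-center. As there are finitely many sets $J$, this proves one inequality.

Conversely, let $J$ be spanning, and let $(x_j)_{j\in J}$ be an $r$-center of $Q_J$. Then $X_J:=\sum_{j\in J}x_jQ_j\succ0$. For $i\notin J$, choose $x_i>0$ so small that $\pm x_iQ_i\preceq t^{-r}X_J$. We now have $x_iQ_i\succeq-t^{-r}X_J$ for every $i\in[n]$, and therefore
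$$Q(x)+t^{r'}x_iQ_i\succeq(1-nt^{-r}-t^{r'-r})X_J\succeq0 .$$
So $x$ is an $r'$-center of $Q$. ∎

### 4.2. The bound and its sharpness

**Theorem 10.** *Let $Q$ be an integral pencil of $n$ matrices of size $m$, and let $N=\min(m,n)$. If $0<\operatorname{rad}Q<\infty$, then $\operatorname{rad}Q$ is a rational number with denominator at most $N2^N$. In particular, $\operatorname{cond}\mathcal C(Q)$ is either infinite or at most $N2^N$.*

*Proof.* By Proposition 9 and Theorem 6, $\operatorname{rad}Q$ is the smallest value of a proper fair coin game with at most $N$ states and integer constants. Fix optimal positional strategies. The value of each state is an average of the mean rewards of the recurrent classes of the resulting Markov chain. So the smallest value is the mean reward of one such class, of size $k\le N$.

Let $c_i/2$ be the reward at a state $i$ of this class. Let $\theta_i$ be the number of ways of choosing an outcome of the coin at each of the other $k-1$ states so that the chosen arcs form a tree directed towards $i$. By the Markov chain tree theorem [AT89], the invariant measure is proportional to $(\theta_i)$. Hence
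$$\operatorname{rad}Q=\frac{\sum_i\theta_ic_i}{2\sum_i\theta_i},\qquad 2\sum_i\theta_i\le 2k\,2^{k-1}\le N2^N . \qquad ∎$$

**Example 11.** Let $m=n=N\ge3$ and $\sigma=(-1)^{N-1}$. Let $Q(x)$ have diagonal $(x_1-t^{-\sigma}x_N,x_2,\dots,x_N)$. Its other nonzero entries are, up to symmetry,
$$Q(x)_{i+1,i+2}=-x_i\quad(1\le i\le N-2),\qquad Q(x)_{N,1}=-t^{\sigma}x_{N-1}.$$
The principal minors of order at most two show that every point of $\mathcal S(Q)$ satisfies
$$u_i\le\frac{u_{i+1}+u_{i+2}}2\ \ (i\le N-2),\qquad u_{N-1}\le-\sigma+\frac{u_N+u_1}2,\qquad u_N\le\sigma+u_1 .$$
Conversely, the strict inequalities imply $u\in\mathcal S(Q)$, by diagonal dominance.

The right-hand sides define an irreducible Markov chain with rewards. One checks that $\pi_i=1-(-1/2)^i$ is an invariant measure, and that $\sum_i\pi_i\ge N$. By Theorem 2 and Lemma 3,
$$\operatorname{rad}Q=\frac{\sigma(\pi_N-\pi_{N-1})}{\sum_i\pi_i}=\frac{3\cdot2^{-N}}{\sum_i\pi_i}.$$
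Thus $N2^N/3\le\operatorname{cond}\mathcal C(Q)<\infty$.

## 5. Projected spectrahedra can be worse conditioned than games

### 5.1. Roots of superexponential order

Throughout this section, $d\ge4$ is an even integer, and
$$\kappa=\frac{2^d-1}{3},\qquad q=\kappa^{d^3}\ge2^{(d-2)d^3}.$$

**Theorem 12.** *There is a system of homogeneous linear equations in a symmetric matrix $X$ of size $6d^3-d$ and four scalars $x_1,x_2,x_1',x_2'$, with the following properties. Its coefficients are integer polynomials of degree at most one in $t$. For every positive $t$ in a real closed field, given scalars extend to a solution with $X\succeq0$ if and only if*
$$x_1'=t^{1/q}x_1\qquad\text{and}\qquad x_2'=t^{1/q}x_2 .$$

Over the reals, maximizing $x_1'$ subject to $x_1=1$ therefore gives a semidefinite program of value $t^{1/q}$ for every $t>0$. Over $\mathbb K$, we obtain the following.

**Corollary 13.** *There is an integral pencil $Q$ of size at most $6d^3$ such that the projection of $\mathcal C(Q)$ on two coordinates has condition number $q$. Consequently, for every large $m$, some integral pencil of size $m$ has such a projection with a finite condition number of at least $2^{m^{4/3}/12}$.*

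*Proof.* Append to $X$ the two diagonal entries $x_2'-x_1$ and $x_1'-x_2$. Parametrize the solutions of the linear system over $\mathbb Q(t)$ by $x_1$, $x_2$, and further free variables. Write each further variable as a difference of two nonnegative ones. This gives an integral pencil whose cone projects onto
$$\{(x_1,x_2)\ge0:\ x_1\le t^{1/q}x_2,\ x_2\le t^{1/q}x_1\}.$$
The finite valuations of this cone form the ball $B_H(0,1/q)$.

For the last assertion, take the largest even $d$ with $6d^3\le m$, pad the matrices with zeros, and note that $6^{4/3}<11$. ∎

**Remark 14.** Cancellations are responsible for this growth. Suppose that an integral pencil has nonpositive off-diagonal entries and generic valuations. Then $\operatorname{val}\mathcal C(Q)$ is defined in $(\mathbb R\cup\{-\infty\})^n$ by (2) and (3) in the standard basis alone [AGS20, Section 5].

Given a solution, keep $u_1$, $u_2$, and one coordinate attaining each maximum $h_p(u)$. Setting the others to $-\infty$ gives another solution. So the finite endpoints of the range of $u_1-u_2$ are values of linear programs in at most $m+2$ variables. These programs have integer data and rows of Euclidean norm less than $3$. By Cramer's rule and Hadamard's inequality, the endpoints have denominators at most $3^{m+2}$. A finite condition number of the projection is thus at most $2\cdot9^{m+2}$.

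The rest of this section proves Theorem 12. We extract $d^3$ successive roots of order $\kappa$. One root is obtained from the Gram matrix of $d$ vectors (Section 5.2), so separate blocks would need $d^4$ rows. We show that $O(d^3)$ rows suffice if the equations may involve the roots already extracted (Section 5.3). We then remove these irrational coefficients (Section 5.4).

### 5.2. Extracting one root

Let $a_j=((-2)^j-1)/3$. Then
$$a_0=0,\quad a_2=1,\quad 2a_j=a_{j+1}+a_{j+2},\quad a_d=a_0+\kappa,\quad a_{d+1}=a_1-2\kappa . \tag{4}$$
Modulo $\kappa$, each $a_j$ is thus a midpoint of two others. Such sets of residues are known as balanced sets [Ned09].

For $\tau>0$, let $E(\tau)$ be the following system in a symmetric matrix $Z=(Z_{ij})_{0\le i,j<d}$:
$$\begin{aligned}
Z_{ij}&=0&&\text{if }i-j\not\equiv0,\pm1\pmod d,\\
Z_{jj}+2Z_{j+1,j+2}&=0&&\text{for }0\le j\le d-3,\\
\tau Z_{d-2,d-2}+2Z_{d-1,0}&=0,\\
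Z_{d-1,d-1}+2\tau Z_{0,1}&=0 .
\end{aligned}$$
Let $L$ be the positive definite tridiagonal matrix indexed by $[d-1]$, with entries $2$ on the diagonal and $-1$ next to it.

**Lemma 15.** *Let $y=(\tau^{a_j/\kappa})_{0\le j<d}$.*

1. *If $Z$ satisfies $E(\tau)$, then $y^\top Zy=0$.*
2. *If $Zy=0$, and if $y_iy_jZ_{ij}=\lambda L_{ij}$ for some $\lambda$ and all $i,j\in[d-1]$, then $Z$ satisfies $E(\tau)$.*

*Proof.* Put $\hat Z_{ij}=y_iy_jZ_{ij}$, and read indices modulo $d$. By (4), we have $y_j^2=y_{j+1}y_{j+2}$ for $j\le d-3$, as well as $y_{d-2}^2=\tau y_{d-1}y_0$ and $\tau y_{d-1}^2=y_0y_1$. So $E(\tau)$ says that $\hat Z_{ij}=0$ when $i-j\not\equiv0,\pm1$, and that
$$\hat Z_{jj}+2\hat Z_{j+1,j+2}=0\qquad\text{for all }j.$$
Summing over $j$ shows that the entries of $\hat Z$ add up to zero, which is (1).

Under the hypotheses of (2), the rows of $\hat Z$ sum to zero. Hence $\hat Z$ is $\lambda$ times the Laplacian of the cycle of length $d$, and it satisfies these equations. ∎

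### 5.3. Reusing the rows

We index the extractions by *stages* $s\in[d^3]$, grouped into $d^2$ *batches* of $d$ consecutive stages. We write $s=(\beta,k)$ for the $k$th stage of batch $\beta$. Put
$$\tau_s=t^{1/\kappa^s}\quad(0\le s\le d^3),\qquad y_{s,j}=\tau_s^{a_j}.$$
Then $(y_{s,j})_j$ is the vector that Lemma 15 associates with $\tau_{s-1}$. Moreover, $y_{s,0}=1$, $y_{s,2}=\tau_s$, and $\tau_{d^3}=t^{1/q}$.

Let $V$ be the space of dimension $2d^3-d$ with the following basis:

- one vector $e_s$ for each stage $s$;
- vectors $w_{\beta,j}$, $j\in[d-1]$, shared by all the stages of batch $\beta$;
- vectors $g_{k,j}$, $j\in[d-1]$, shared by the $k$th stages of all batches.

For $s=(\beta,k)$ and $j\in[d-1]$, define
$$\phi_{s,j}=\frac{g_{k,j}}{y_{s,j}},\qquad b_{s,j}=w_{\beta,j}-\sum_{k'<k}\phi_{(\beta,k'),j}.$$
Also put
$$b_{s,0}=e_s,\qquad \nu_s=\sum_{j=0}^{d-1}y_{s,j}b_{s,j}.$$
The vectors $b_{s,j}$ involve only roots from stages before $s$.

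We consider the following conditions on a symmetric form $X$ on $V$:

- **(G)** $X(g_{k,i},g_{k',j})=0$ whenever $k\ne k'$;
- **(E$_s$)** the matrix $Z^s=(X(b_{s,i},b_{s,j}))_{0\le i,j<d}$ satisfies $E(\tau_{s-1})$.

By Lemma 15, (E$_s$) implies $X(\nu_s,\nu_s)=0$. If $X\succeq0$, this puts $\nu_s$ in the kernel of $X$. The next lemma shows that all these conditions together force no further kernel.

**Lemma 16.** *There is a form $X\succeq0$ on $V$ that satisfies (G) and every (E$_s$), and whose kernel is exactly $\mathcal N=\operatorname{span}\{\nu_s:s\in[d^3]\}$.*

*Proof.* Let $U$ be the span of the vectors $w_{\beta,j}$ and $g_{k,j}$. Since $\nu_s\in e_s+U$, we have $V=\mathcal N\oplus U$. We define a positive definite form on $U$, and extend it to $V$ with kernel $\mathcal N$.

Put $v_{\beta,j}=w_{\beta,j}-\sum_{k=1}^d\phi_{(\beta,k),j}$. The vectors $v_{\beta,j}$ and $g_{k,j}$ form a basis of $U$, and
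$$b_{(\beta,k),j}=v_{\beta,j}+\sum_{k'\ge k}\phi_{(\beta,k'),j}\qquad(j\in[d-1]). \tag{5}$$
Let $\lambda_1,\dots,\lambda_d>0$ be parameters. For $s=(\beta,k)$, let $H_{\beta,k}$ be the symmetric matrix with entries $\lambda_kL_{ij}/(y_{s,i}y_{s,j})$, and let $H_{\beta,d+1}=I$. Define $X$ on $U$ by declaring the vectors $v_{\beta,j}$ orthonormal, imposing (G), and setting
$$X(g_{k,i},g_{k,j})=\lambda_kL_{ij},\qquad X(g_{k,i},v_{\beta,j})=-\tfrac12\,y_{(\beta,k),i}\,(H_{\beta,k+1})_{ij}.$$

With this choice, the vectors $\phi_{(\beta,k),j}$, $j\in[d-1]$, have Gram matrix $H_{\beta,k}$. Their products with the vectors $v_{\beta,j}$ form the matrix $-\frac12H_{\beta,k+1}$. By (5) and (G), the Gram matrix of $b_{(\beta,k),1},\dots,b_{(\beta,k),d-1}$ is
$$I+\sum_{k'=k}^d\,(H_{\beta,k'}-H_{\beta,k'+1})=H_{\beta,k}.$$
Since $\nu_s$ is in the kernel, Lemma 15(2) gives (E$_s$) for every $s$.

It remains to choose the parameters. Let $C_k$ be the matrix of the products $X(g_{k,i},v_{\beta,j})$, with rows indexed by $i$ and columns by $(\beta,j)$. The block of $X$ on the vectors $g_{k,j}$ is positive definite, and its Schur complement in $X|_U$ is
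$$I-\sum_{k=1}^d\lambda_k^{-1}C_k^\top L^{-1}C_k .$$
The matrix $C_d$ involves no parameter, and for $k<d$ the matrix $C_k$ involves only $\lambda_{k+1}$. So we can choose $\lambda_d,\lambda_{d-1},\dots,\lambda_1$ in this order, each large enough for its term in the sum to be $\preceq I/(2d)$. Then $X$ is positive definite on $U$. ∎

### 5.4. Removing the irrational coefficients

Enlarge $V$ by $4d^3$ further basis vectors $p$, called *gates*. The unknown $X$ is now a symmetric matrix of size $6d^3-d$. We impose (G), together with

- **(P)** $X(p,g_{k,j})=0$ for every gate $p$ and all $k,j$.

Let $s=(\beta,k)$. If $\nu_s$ is in the kernel of $X$, then (P) gives
$$X(p,e_s)+\sum_{j=1}^{d-1}y_{s,j}\,X(p,w_{\beta,j})=0\qquad\text{for every gate }p. \tag{6}$$

We use (6) to multiply or divide a linear form $\ell$ in the unknowns by some $y_{s,j}$. We call this an *operation at stage $s$*. To perform it, take a gate $p$ not yet used in batch $\beta$, and impose $X(p,w_{\beta,i})=0$ for $i\ne j$. Then (6) reads
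$$-X(p,e_s)=y_{s,j}\,X(p,w_{\beta,j}).$$

- To multiply, impose $X(p,w_{\beta,j})=\ell$, and take $-X(p,e_s)$ as the result.
- To divide, impose $-X(p,e_s)=\ell$, and take $X(p,w_{\beta,j})$ as the result.

These equations introduce only the coefficients $\pm1$. Different batches use different entries of row $p$, so each gate can serve once in every batch.

*Proof of Theorem 12.* We describe the system, and then prove both implications.

*The system.* By (G), for $s=(\beta,k)$ and $i,j\in[d-1]$,
$$Z^s_{ij}=X(w_{\beta,i},w_{\beta,j})+\sum_{s'}\Big(X(\phi_{s',i},\phi_{s',j})-X(\phi_{s',i},w_{\beta,j})-X(\phi_{s',j},w_{\beta,i})\Big),$$
$$Z^s_{0j}=X(e_s,w_{\beta,j})-\sum_{s'}X(\phi_{s',j},e_s),\qquad Z^s_{00}=X(e_s,e_s),$$
where $s'$ runs over the stages of batch $\beta$ that precede $s$.

At each stage $s'$ of batch $\beta$, we therefore compute three families of quantities from the entries of $X$:

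- $X(\phi_{s',i},\phi_{s',j})$, with two divisions each;
- $X(\phi_{s',i},w_{\beta,j})$, with one division each;
- $X(\phi_{s',j},e_s)$ for the later stages $s$ of the batch, with one division each.

This takes at most $4(d-1)^2$ operations. We also perform two multiplications by $y_{s',2}=\tau_{s'}$. If $s'<d^3$, they give the two products required in (E$_{s'+1}$). If $s'=d^3$, they are applied to $x_1$ and $x_2$, and we equate the results to $x_1'$ and $x_2'$. Each stage has at most $4d^2$ operations, so $4d^3$ gates suffice for a batch.

The system consists of (G), (P), the equations of the operations, the two equations for $x'_1$ and $x'_2$, and the conditions (E$_s$) written in terms of the results of the operations. Its coefficients are integers, except for the factor $\tau_0=t$ in (E$_1$).

*Necessity.* Consider a solution with $X\succeq0$. We show by induction on $s$ that $\nu_s$ is in the kernel of $X$.

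If this holds for the earlier stages, then (6) shows that all their operations give correct results. The rewritten condition (E$_s$) uses only these operations, so (E$_s$) itself holds. By Lemma 15, $X(\nu_s,\nu_s)=0$, and so $\nu_s$ is in the kernel.

All operations are thus correct. The last two give $x_i'=\tau_{d^3}x_i=t^{1/q}x_i$ for $i=1,2$.

*Sufficiency.* Suppose that $x_i'=t^{1/q}x_i$ for $i=1,2$. On $V$, take the form given by Lemma 16. Perform the operations in order, and give each entry $X(p,w_{\beta,j})$ the value it has in the correct computation, or $0$ if the gate is unused in that batch. Impose (P), and define all the entries $X(p,e_s)$ by (6). Every equation of the system then holds.

By (6), each linear form $X(p,\cdot)$ on $V$ vanishes on $\mathcal N$. Moreover, $X$ is positive definite on $V/\mathcal N$. The block of $X$ indexed by the gates occurs in no equation. Taking it to be a sufficiently large multiple of the identity makes $X$ positive semidefinite. ∎

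## 6. Concluding remarks

For a spectrahedral cone, a positive and finite inner radius is always a mean payoff, and the worst finite condition number has order $N2^N$ with or without genericity. Cancellations multiply the moves of Min, but they create no new kind of random transition. With auxiliary variables, the kernel of a positive semidefinite matrix can store an algebraic number and serve to multiply by it. This leads to condition numbers that no fair coin game with $O(m)$ states and integer payments can have.

We have not determined the exact worst case for projections. For a projection on two coordinates, writing the matrix as $GG^\top$ and applying the degree bounds of quantifier elimination [BPR06, Chapter 14] shows that a finite condition number is at most $2^{O(m^2)}$. The gap between this bound and $2^{\Omega(m^{4/3})}$ remains open.
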